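# Only the Hardest Opponent Matters: Near-Minimax Regret for Hybrid Dueling Bandits without Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid bandit algorithms use offline data to reduce the cost of online exploration. For dueling bandits, existing analyses assume stationary utility-based preferences and a single type of offline data, and their upper and lower bounds differ by a polynomial in the number of arms $K$. We study a model in which the offline data mix ratings and comparisons, every pair of arms has its own known bias bounds, and online preferences may be cyclic and adversarial. We determine the minimax regret over $T$ rounds up to logarithmic factors. It is

$$\sup_{0<\varepsilon<1}\min\{\varepsilon T,\sqrt{d(\varepsilon)T}\},$$

where $d(\varepsilon)$ counts the arms that could still, independently of one another, upset a *single* opponent by $\varepsilon$. The rate is the same for stationary preferences with a Condorcet winner and for an adaptive adversary that respects the bias bounds. A second tuning of our algorithm also gives polylogarithmic gap-dependent regret. Mean ratings lie in $[0,1]$. The upper bounds require order $\log K$ comparisons on any pair that has both offline comparisons and a nontrivial bound on the rating bias. The lower bounds hold for every design.

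## 1 Introduction

In a dueling bandit, an agent repeatedly shows two arms and observes which one is preferred (Yue et al., 2012). A deployed system usually has old ratings and comparisons as well. These records can shorten exploration, although they may have a different format from the online feedback and come from a different population.

He et al. (2025) formalized this problem. They convert offline ratings into predicted win probabilities through the Bradley–Terry (BT) model, and they attach a bias bound to each pair of arms. Their upper bounds charge for each of the roughly $K^2$ pairs, while their lower bounds charge for each arm. Their gap-dependent bounds therefore differ by a factor of $K$. They leave adversarial environments and mixed offline data as open directions.

Pairwise bias bounds suggest a broader model. Ratings may predict most matchups well and fail on a few, in which case online preferences need not come from any utility. The preference matrix can then have order $K^2$ unknown entries, each covered differently by the offline data. This leads to the question we address:

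*Which part of the uncertainty left by heterogeneous offline data must an online learner pay for?*

We show that it pays only for the most uncertain column of the preference matrix.

**Problem Formulation**: We allow arbitrary rating counts, an arbitrary comparison graph, and separate pairwise bias bounds for the two sources. Online preferences may change in every round within these bounds. We summarize such a design by its *challenger number* $d(\varepsilon)$.

**Algorithm Design**: Our algorithm, HybSelfPlay, runs exponential weights against itself. For each opponent, it uses the offline data to group the arms into at most $d(\varepsilon)$ cells. One duel then yields an estimate of how every arm performs against that opponent. The algorithm never has to learn the whole matrix.

**Theoretical Analysis**: Let $\Psi(T)$ be the rate displayed in the abstract. For every design, some stationary instance with a Condorcet winner forces regret $\Omega(\Psi(T)/\log^2K)$. Under the sample-size condition in Assumption 1, HybSelfPlay has regret $O(\Psi(T)\log(KT))$ against adaptive adversaries. We also prove gap-dependent upper and lower bounds of order $d/\Delta$, up to logarithmic factors in the bounds and in the scale at which $d$ is evaluated, with $1+d$ in the upper bound.

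**Consequences**: With comparisons alone, $d(\varepsilon)$ is the maximum degree of the graph of uncertain pairs. With ratings alone, its role is played by the number of poorly rated arms plus the maximum degree of the graph of unreliable predictions. On some designs, this improves the worst-case guarantee of He et al. (2025) from $\tilde O(K\sqrt T)$ to $\tilde O(\sqrt T)$.

## 2 Related Work

Appendix A gives a closer comparison with He et al. (2025) and credits the techniques we use.

**Dueling Bandits** Zoghi et al. (2014) analyzed an optimistic algorithm assuming only a Condorcet winner. Ailon et al. (2014) proposed playing two bandit algorithms against each other, and Dudík et al. (2015) used this approach for general preference matrices. Saha and Gaillard (2022) obtained simultaneous stochastic and adversarial guarantees in this way. Without offline data, the minimax rate is $\sqrt{KT}$ for $T\ge K$.

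**Bandits with Offline Data** Cheung and Lyu (2024) studied reward bandits with biased offline rewards and known bias bounds. Sentenac et al. (2025) studied the balance between optimism and pessimism. Linear models are treated by Vijayan et al. (2026) and Chandak et al. (2026). All of these works have numerical online feedback. To our knowledge, no published result determines the value of a given offline design for non-transitive dueling bandits.

**Estimation from Comparisons** Effective resistance controls BT estimation on comparison graphs (Hendrickx et al., 2019; Han et al., 2026). We use a version of it that also accounts for ratings and bias.

## 3 Preliminaries

Fix $K,T\ge2$. Let $\sigma$ be the logistic function and let $\Lambda=\lceil\log_2(4KT)\rceil$. The letters $c,C$ denote positive universal constants that may change between lines.

A preference matrix $P\in[0,1]^{K\times K}$ satisfies $P(i,j)+P(j,i)=1$. In round $t$, the environment chooses a preference matrix $P_t$ and the agent chooses a distribution over pairs. Both choices may depend on the offline data and the past. The agent draws $(A_t,B_t)$ and observes $Y_t\sim\mathrm{Bernoulli}(P_t(A_t,B_t))$. The two arms may coincide.

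The offline data consist of independent observations of two types:

- $N_i$ ratings of arm $i$, each 1-subgaussian with unknown mean $\mu_i\in[0,1]$;
- $N_{ij}$ comparisons of the pair $\{i,j\}$, each won by $i$ with unknown probability $p^{\rm off}_{ij}$.

For every $t$ and $i\ne j$, the environment must satisfy

$$|P_t(i,j)-\sigma(\mu_i-\mu_j)|\le V_{ij},\qquad |P_t(i,j)-p^{\rm off}_{ij}|\le W_{ij}.\tag{1}$$

The bounds $V_{ij},W_{ij}\in[0,1]$ are symmetric, and the value 1 imposes no constraint. The *design* $(N_i,N_{ij},V_{ij},W_{ij})$ is known, and all counts are finite. An *instance* consists of offline distributions and an environment satisfying (1).

Let $\mathbb E_t$ denote expectation over the draws in round $t$, given the past and $P_t$. Define

$$r_t(i)=\mathbb E_t\Big[\frac{P_t(i,A_t)+P_t(i,B_t)}2\Big]-\frac12,$$

$$\mathrm{Reg}_i(T)=\mathbb E\sum_{t\le T}r_t(i),\qquad \mathrm{Reg}^{\max}(T)=\mathbb E\max_i\sum_{t\le T}r_t(i).$$

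In a *Condorcet instance*, $P_t=P$ is fixed and some arm $i^*$ has $\Delta:=\min_{j\ne i^*}P(i^*,j)-\frac12>0$. We then write $\mathrm{Reg}(T)=\mathrm{Reg}_{i^*}(T)$, which is the regret used by He et al. (2025).

For a given design, let $R^{\rm sto}(T)$ be the minimax value of $\mathrm{Reg}(T)$ over Condorcet instances. Let $R^{\rm adv}(T)$ be the minimax value of $\mathrm{Reg}^{\max}(T)$ over all instances. Clearly $R^{\rm sto}\le R^{\rm adv}$.

**Assumption 1.** *Every pair satisfies $N_{ij}=0$, or $V_{ij}=1$, or $N_{ij}\ge C_0\log K$, where $C_0$ is a sufficiently large universal constant.*

Only the upper bounds use this assumption. It holds automatically in both settings of Section 5.

### 3.1 The Challenger Number

Direct comparisons determine the entry $(i,j)$ up to about

$$u_{ij}=W_{ij}+N_{ij}^{-1/2},$$

with $u_{ij}=\infty$ if $N_{ij}=0$. The data also give indirect information through $\mu$. To measure it, form a network on $\{0\}\cup[K]$. The edge $e=\{i,0\}$ has $N_e=N_i$ and $b_e=0$. The edge $e=\{i,j\}$ has $N_e=N_{ij}$ and $b_e=V_{ij}+W_{ij}$.

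Orient the edges arbitrarily, and let $\nabla_ef$ be the difference of a function $f$ along $e$. Set

$$\mathcal E(f)=\sum_eN_e\big(|\nabla_ef|-b_e\big)_+^2,\qquad \rho(i,k)=\sup\{f(i)-f(k):\mathcal E(f)\le1\}.$$

Then $\rho$ is a metric, possibly with infinite values. When all $b_e$ vanish, $\rho^2$ is the effective resistance.

**Definition 1.** *For $\varepsilon\in(0,1)$, a set $S\subseteq[K]\setminus\{j\}$ is a set of $\varepsilon$-challengers of $j$ if*

1. *$u_{ij}>\varepsilon$ for every $i\in S$, and*
2. *the arms in $\{j\}\cup\{i\in S:V_{ij}\le\varepsilon\}$ have pairwise $\rho$-distances greater than $\varepsilon$.*

*The challenger number $d(\varepsilon)$ is the largest size of such a set over all $j$.*

The function $d$ is nonincreasing, and it equals $K-1$ for small $\varepsilon$. Define

$$\Psi(T)=\sup_{0<\varepsilon<1}\min\{\varepsilon T,\sqrt{d(\varepsilon)T}\}.$$

## 4 Dueling Bandits with Mixed Offline Feedback

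### 4.1 Algorithm

**Offline stage.** Let $\hat p_{ij}$ be the empirical offline win rate. Whenever $\rho(i,k)<\infty$, Appendix B.1 constructs an estimate $\hat\mu_{ik}\in[-1,1]$ of $\mu_i-\mu_k$, with $\hat\mu_{ki}=-\hat\mu_{ik}$.

For a scale $\varepsilon\in(0,1)$ and an opponent $j$, treat each arm $i$ by the first applicable rule.

1. If $i=j$, it is *settled* with value $1/2$.
2. If $u_{ij}\le\varepsilon$, it is settled with value $\hat p_{ij}$.
3. If $V_{ij}\le\varepsilon$ and $\rho(i,j)\le\varepsilon$, it is settled with value $\sigma(\hat\mu_{ij})$.
4. If $V_{ij}>\varepsilon$, it forms a singleton *cell* and is its own center.
5. Among the remaining arms, choose as centers a maximal subset with pairwise distances greater than $\varepsilon$. Put each of these arms in the cell of a nearest center.

The centers are $\varepsilon$-challengers of $j$. Hence the largest number of cells over all opponents, denoted $m(\varepsilon)$, is at most $d(\varepsilon)$. At scale $\varepsilon=1$ we settle every arm with value $1/2$, so $m(1)=0$.

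An arm $i$ with center $k$ receives the feature vector

$$\phi_i=(1,\hat\mu_{ik},\dots,\hat\mu_{ik}^{\Lambda-1}).$$

These features absorb the nonlinearity of $\sigma$. Let $\pi_j$ be the uniform mixture of the G-optimal designs of the cells of $j$ (Lemma 8). If there are no cells, $\pi_j$ is arbitrary.

---

**Algorithm 1** HybSelfPlay

Initialize $G_0=0\in\mathbb R^K$. For $t=1,\dots,T$:

1. Set $w_t(i)\propto\exp(G_{t-1}(i)/\beta_t)$ and choose a scale $\varepsilon_t$.
2. Set $\gamma_t=6\Lambda m(\varepsilon_t)/\beta_t$ and $\alpha_t=\min\{1,C_1\sqrt\Lambda\,\varepsilon_t\}$.
3. Draw $B_t\sim w_t$, and use the cells of opponent $B_t$ at scale $\varepsilon_t$.
4. Draw $A_t\sim q=(1-\gamma_t)w_t+\gamma_t\pi_{B_t}$ and observe $Y_t$.
5. For settled $i$, let $\hat g_i$ be its value, and set $v_i=0$ and $\omega_i=\alpha_t\mathbf 1\{i\ne B_t\}$.
6. For $i$ in a cell $\mathcal C$, with $\Sigma=\sum_{a\in\mathcal C}q(a)\phi_a\phi_a^\top$, set
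$$\hat g_i=\mathbf 1\{A_t\in\mathcal C\}\,\phi_i^\top\Sigma^+\phi_{A_t}Y_t,\qquad v_i=\phi_i^\top\Sigma^+\phi_i,\qquad \omega_i=\alpha_t\big(1+\sqrt{q(\mathcal C)v_i}\big).$$
7. Set $\tilde g_t(i)=\hat g_i+\omega_i+6v_i/\beta_t$ and $G_t=G_{t-1}+\tilde g_t$.

---

Here $\Sigma^+$ is the pseudoinverse and $C_1$ is the constant in Lemma 2. We use two tunings.

**Adaptive tuning.** Start with $\beta_1=\Lambda$, and put $x_t=\max\{1-\max_iw_t(i),1/T\}$. Choose $\varepsilon_t$ among the powers of two in $[1/T,1]$ to attain

$$\kappa_t=\min_\varepsilon\Big\{\varepsilon x_t+\frac{12\Lambda m(\varepsilon)+1}{\beta_t}\Big\},$$

and update $\beta_{t+1}=\beta_t+\min\{1,\kappa_t/x_t\}$.

**Fixed tuning at scale $\varepsilon$.** If $m(\varepsilon)=0$, the settled values form a preference matrix $\hat P$. By the minimax theorem, some distribution $w$ satisfies $\max_i\sum_j\hat P(i,j)w(j)\le1/2$. In this case, draw both arms from $w$ in every round. Otherwise, run Algorithm 1 with

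$$\varepsilon_t=\max\{\varepsilon,1/T\},\qquad m=m(\varepsilon_t),\qquad\beta_t=\max\{\sqrt{(m+1)T},\,12\Lambda(m+1)\}.$$

### 4.2 Theoretical Results

**Theorem 1** (Regret Upper Bounds). *Suppose Assumption 1 holds.*

*(a) Instance-dependent bound: On every Condorcet instance, the adaptive tuning satisfies*

$$\mathrm{Reg}(T)\le C\Lambda^4\,\frac{1+d(c\Delta/\Lambda)}{\Delta}.$$

*On every instance, the same tuning satisfies $\max_i\mathrm{Reg}_i(T)\le C\Lambda^2(\Psi(T)+\sqrt T)$.*

*(b) Instance-independent bound: For every $\varepsilon\in(0,1)$ and every instance, the fixed tuning satisfies*

$$\mathrm{Reg}^{\max}(T)\le C\Lambda\big(\varepsilon T+\sqrt{d(\varepsilon)T}\big).$$

**Remark 1** (Why one opponent suffices). Once $B_t=j$ is drawn, the update needs an estimate of column $j$ only. The weighted variance of this estimate is controlled by the number of cells in that column. The costs of different columns are therefore averaged under $w_t$, and never summed.

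**Theorem 2** (Regret Lower Bounds). *Fix any design and any $\varepsilon\in(0,1)$ with $d(\varepsilon)\ge1$. Let $L=\lceil\log_2K\rceil$.*

*(a) Instance-dependent bound: For every $0<\Delta\le\varepsilon/(108L^2)$, there is a Condorcet instance with all gaps equal to $\Delta$ and the following property. If a policy has $\mathrm{Reg}(T)\le\bar R$ on all Condorcet instances, then on this instance*

$$\mathrm{Reg}(T)\ge c\,\frac{d(\varepsilon)}{\Delta}\Big(\log\frac{\Delta T}{\bar R}-21\Big)_+.$$

*(b) Instance-independent bound:*

$$R^{\rm sto}(T)\ge c\min\{\varepsilon T/L^2,\sqrt{d(\varepsilon)T}\}.$$

**Corollary 1** (Minimax Regret). *For every design satisfying Assumption 1,*

$$\frac{c\,\Psi(T)}{\log^2K}\le R^{\rm sto}(T)\le R^{\rm adv}(T)\le C\,\Psi(T)\log(KT).$$

*Proof.* The lower bound follows from Theorem 2(b). For the upper bound, put $\varepsilon=2\Psi(T)/T$. If $\varepsilon\ge1$, the trivial bound $T/2$ suffices. Otherwise, the definition of $\Psi$ forces $\sqrt{d(\varepsilon)T}\le\Psi(T)$, and Theorem 1(b) applies. ∎

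**Remark 2.** By Corollary 1, assuming stationarity and a Condorcet winner improves the minimax regret of such a design by at most a polylogarithmic factor. In Theorem 2(a), a policy with $\bar R=O(T^p)$ for some $p<1$ pays order $d(\varepsilon)\log T/\Delta$ for large $T$.

## 5 Offline Absolute versus Offline Relative Feedback

The challenger number takes a simple form when only one source is available.

**Corollary 2.** *(a) Ratings only. Suppose that $N_{ij}=0$ for all pairs, and let*

$$D(\varepsilon)=\#\{i:N_i<\varepsilon^{-2}\}+\max_j\#\{i\ne j:V_{ij}>\varepsilon\}.$$

*Then $D(\varepsilon)/3\le d(\varepsilon)\le D(\varepsilon/\sqrt2)$. If $n$ ratings are spread evenly and $V_{ij}=V$, then*

$$\Psi(T)\asymp\min\{T,\ \sqrt{KT},\ T(V+\sqrt{K/n})\}.$$

*(b) Comparisons only. Suppose that $V_{ij}=1$ for all pairs. Then $d(\varepsilon)$ is the maximum degree of the graph of pairs with $u_{ij}>\varepsilon$. Every allocation of $n$ comparisons has*

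$$\Psi(T)\ge c\min\{T,\ \sqrt{KT},\ TK/\sqrt n\}.$$

*An even allocation with $W_{ij}=0$ attains this order.*

**Remark 3** (Comparison with homogeneous data). He et al. (2025, Remark 4) ask whether heterogeneous offline data are less informative than homogeneous data. Corollary 2 gives an exchange rate. When $V\le\sqrt{K/n}$, $n$ ratings give the same rate as order $Kn$ optimally allocated unbiased comparisons with no utility model. The advantage comes from the bound $V$, which lets one observation inform a whole row.

**Remark 4** (Sparse failures of the ratings). Suppose one arm is unrated and all other arms have at least $2T^2$ ratings. Let $V_{ij}=1$ on a perfect matching and $V_{ij}=0$ elsewhere. Then $d(\varepsilon)\le2$ for $\varepsilon\ge1/T$. The regret is $O(\Lambda\sqrt T)$, although $K/2$ matchups are entirely unknown and may be adversarial. The design-dependent part of Theorem 1(b) of He et al. (2025) gives only $\tilde O(\min\{K\sqrt T,T\})$.

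## 6 Conclusion

Under Assumption 1, the value of mixed and biased offline data for dueling bandits is determined, up to logarithmic factors, by the number of challengers left to the hardest opponent. This holds for both stationary and adversarial preferences. We have not determined the exact logarithmic factors, or the rate for designs that violate Assumption 1. A bound that depends on all the gaps, rather than the smallest one, also remains open.

## A Detailed Comparison with Existing Work

### A.1 Comparison with He et al. (2025)

Their Section 4 treats the case of (1) with no offline comparisons and a stationary BT online matrix. Our upper bounds apply to that model when the offline means lie in $[0,1]$. Our lower bounds use online matrices that need not be BT, so they do not characterize that smaller class.

With equal gaps and no savings, their gap-dependent bound is $O(K^2\log T/\Delta)$. Ours replaces $K^2$ by $1+d\le K$. It has more logarithmic factors and uses the smallest gap, so it is not better on every instance.

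### A.2 Sources of the Techniques

Self-play comes from Ailon et al. (2014) and Dudík et al. (2015). Sharing one observation within a cell resembles learning with feedback graphs (Alon et al., 2017). The online estimator, exploration and variance bonus follow Bubeck et al. (2012) and Bartlett et al. (2008). The misspecification estimate is of the kind used by Lattimore et al. (2020).

The adaptive learning rate follows ideas of Ito et al. (2022, 2024), with the self-bounding argument of Zimmert and Seldin (2021). Lemma 2 uses the duality between linear estimators and moduli of continuity (Donoho, 1994). Lemma 5 adapts region growing (Leighton and Rao, 1999) and the split-and-discard arguments of metric Ramsey theory (Bartal et al., 2005).

## B Proof of Theorem 1

### B.1 Offline Estimators

Let $h_n=\sum_{k=1}^n1/k$, with $h_0=0$.

**Lemma 1.** *Let $X\sim\mathrm{Bin}(N,p)$, and let $\bar X$ be its projection onto $[\lfloor N/8\rfloor,N-\lfloor N/8\rfloor]$. Put $\psi=h_{\bar X}-h_{N-\bar X}$. Then $\psi-\mathbb E\psi$ is $8/\sqrt N$-subgaussian, and for every $x\in[-1,1]$,*

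$$|\mathbb E\psi-x|\le C\big(|p-\sigma(x)|+e^{-cN}\big).$$

*Proof.* Changing $X$ by one changes $\psi$ by at most $16/N$. The bounded differences inequality gives the first claim. Since $\psi$ is antisymmetric under $X\mapsto N-X$, we also have $|\psi|\le8$.

If $p\notin[1/4,3/4]$, then $|p-\sigma(x)|\ge0.018$, and the second claim follows. Otherwise, the identity $h_n=\int_0^1(1-z^n)/(1-z)\,dz$ gives

$$\mathbb Eh_X=\int_{1-p}^1\frac{1-y^N}{1-y}\,dy=\sum_{k=1}^N\frac{1-(1-p)^k}{k}.$$

Hence $\mathbb E[h_X-h_{N-X}]=\sum_{k\le N}(p^k-(1-p)^k)/k$, which is within $3(3/4)^N$ of $\sigma^{-1}(p)$. By Hoeffding's inequality, the projection changes this expectation by at most $2Ne^{-N/32}$. Finally, $\sigma^{-1}$ is $16/3$-Lipschitz on $[1/4,3/4]$. ∎

**Lemma 2.** *Under Assumption 1, there are estimators $\hat\mu_{ik}$ and a random variable $\xi\ge0$, determined by the offline data and their means, such that*

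$$|\hat\mu_{ik}-(\mu_i-\mu_k)|\le\xi\rho(i,k),\qquad|\hat p_{ij}-p^{\rm off}_{ij}|\le\xi N_{ij}^{-1/2}$$

*whenever $\rho(i,k)<\infty$ and $N_{ij}>0$, respectively. Moreover, $\mathbb E\xi\le C\sqrt\Lambda$. For a universal $C_1\ge1$, the event $\mathcal G=\{2+\xi\le C_1\sqrt\Lambda\}$ has probability at least $1-1/T$.*

*Proof.* Consider only edges with $N_e>0$. The set $\{y:\sum_eN_e(|y_e|-b_e)_+^2\le1\}$ is the sum of a box and an ellipsoid. It is the unit ball of a norm whose dual norm is

$$\|\theta\|_*=\sum_eb_e|\theta_e|+\Big(\sum_e\theta_e^2/N_e\Big)^{1/2}.$$

If $\rho(i,k)<\infty$, then $\nabla f\mapsto f(i)-f(k)$ is a well-defined linear functional on the space of gradients, with norm $\rho(i,k)$. By the Hahn–Banach theorem, there is a vector $\theta$ with

$$\|\theta\|_*=\rho(i,k),\qquad \sum_e\theta_e\nabla_ef=f(i)-f(k)\quad\text{for all }f.$$

Put $\mu_0=0$. Estimate $\nabla_e\mu$ by $\psi_e$, which is the signed sample mean on rating edges and the estimator of Lemma 1 on comparison edges. For $i<k$, let $\hat\mu_{ik}$ be $\sum_e\theta_e\psi_e$ clipped to $[-1,1]$. Extend this antisymmetrically.

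By (1), $|p^{\rm off}_{ij}-\sigma(\mu_i-\mu_j)|\le b_e$ on a comparison edge. Thus $\psi_e$ has bias at most $C(b_e+e^{-cN_e})$. Assumption 1 gives either $b_e\ge1$ or $e^{-cN_e}\le C/(K\sqrt{N_e})$. There are at most $K^2$ edges, so Cauchy–Schwarz bounds the bias of $\sum_e\theta_e\psi_e$ by $C\rho(i,k)$. By independence, its centered version is $8\rho(i,k)$-subgaussian. Clipping cannot increase the error.

Let $\xi$ be the largest normalized error. Hoeffding's inequality for $\hat p_{ij}$ and a union bound give $\Pr(\xi>C+y)\le2K^2e^{-y^2/128}$. Both remaining claims follow. ∎

**Lemma 3.** *Fix a round $t$, an opponent $j$ and a scale $\varepsilon$. Every settled value is within $(1+\xi)\varepsilon$ of $P_t(i,j)$. If $\varepsilon\ge1/T$, then for each cell $\mathcal C$ there is a vector $\vartheta$ with*

$$|P_t(i,j)-\phi_i^\top\vartheta|\le(2+\xi)\varepsilon\qquad\text{for all }i\in\mathcal C.$$

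*Proof.* The first claim follows from (1), Lemma 2 and the fact that $\sigma$ is $1/4$-Lipschitz. Singleton cells can be fitted exactly.

In any other cell, with center $k$, we have $V_{ij}\le\varepsilon$ and $\rho(i,k)\le\varepsilon$. Hence

$$|P_t(i,j)-\sigma(\mu_k-\mu_j+\hat\mu_{ik})|\le(1+\xi)\varepsilon.$$

On the strip $|\mathrm{Im}\,z|\le2$, the function $\sigma$ is analytic and $|\sigma|\le1/\sin2<3/2$. Cauchy's estimate bounds the $n$th Taylor coefficient of $z\mapsto\sigma(\mu_k-\mu_j+z)$ by $\frac32 2^{-n}$. The first $\Lambda$ terms therefore approximate it on $[-1,1]$ to within $3\cdot2^{-\Lambda}\le1/T\le\varepsilon$. ∎

On $\mathcal G$, all these errors at scale $\varepsilon_t$ can be taken to be at most $\alpha_t$. When $\alpha_t=1$, take $\vartheta=0$.

### B.2 Properties of Algorithm 1

Let $g_t(i)=\sum_jP_t(i,j)w_t(j)$. The identity $P_t(i,j)+P_t(j,i)=1$ and the sampling rule give

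$$\langle w_t,g_t\rangle=\tfrac12,\qquad r_t(i)\le g_t(i)-\tfrac12+\tfrac12\gamma_t.\tag{2}$$

For the fixed tuning, put $x_t=1$. Both tunings then satisfy

$$\beta_t\ge4,\qquad 1-\max_iw_t(i)\le x_t\le1,\qquad\gamma_t\le x_t/2.$$

For the adaptive tuning, the last inequality follows by comparing $\varepsilon_t$ with the choice $\varepsilon=1$.

**Lemma 4.** *On $\mathcal G$, the following hold in every round, with $m=m(\varepsilon_t)$.*

1. *$|z-\tilde g_t(i)|\le\beta_t$ for all $i$ and all $z\in[0,1]$.*
2. *$\mathbb E_t\tilde g_t(i)\ge g_t(i)$ and $\mathbb E_t\exp\big((g_t(i)-\tilde g_t(i))/\beta_t\big)\le1+12/\beta_t^2$.*
3. *$\mathbb E_t\big[\langle w_t,\tilde g_t\rangle+\langle w_t,\tilde g_t^2\rangle/\beta_t\big]\le\frac12+C\Lambda\big(\varepsilon_tx_t+(m+1)/\beta_t\big)$.*

*Proof.* Drop the index $t$, and write $\mathbb E^j$ for expectation conditional also on $B=j$.

*Part 1.* For $i$ in a cell, Lemma 8 gives $v_i\le\Lambda m/\gamma=\beta/6$. By Cauchy–Schwarz, $|\hat g_i|\le\beta/6$. Also, $0\le\omega_i+6v_i/\beta\le2+\sqrt{v_i}$. Therefore

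$$|z-\tilde g(i)|\le|\hat g_i|+2+\sqrt{v_i}\le\beta.$$

For settled arms, the left side is at most 2. Since $\mathbb E^j\hat g_i^2\le v_i$ in cells, we also obtain, for all arms,

$$\mathbb E^j(z-\tilde g(i))^2\le12+6v_i.\tag{3}$$

*Part 2.* In a cell $\mathcal C$, write $P(a,j)=\phi_a^\top\vartheta+e_a$ with $|e_a|\le\alpha$. Every feature of the cell lies in the range of $\Sigma$, so

$$\mathbb E^j\hat g_i=\phi_i^\top\vartheta+\sum_{a\in\mathcal C}q(a)(\phi_i^\top\Sigma^+\phi_a)e_a.$$

By Cauchy–Schwarz, the last sum has absolute value at most $\alpha\sqrt{q(\mathcal C)v_i}$. Together with Lemma 3 for settled arms, this gives

$$|\mathbb E^j\hat g_i-P(i,j)|\le\omega_i\qquad\text{for all }i.\tag{4}$$

Averaging over $j$ yields $\mathbb E_t[g(i)-\tilde g(i)]\le-6\mathbb E_tv_i/\beta$. Now apply $e^y\le1+y+y^2$ for $|y|\le1$, and use (3) with $z=g(i)$. The terms containing $v_i$ cancel.

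*Part 3.* We have $w\le2q$, and $\sum_{i\in\mathcal C}q(i)v_i=\operatorname{rank}\Sigma\le\Lambda$. Thus $\langle w,v\rangle\le2\Lambda m$ and

$$\sum_{i\in\mathcal C}w(i)\sqrt{q(\mathcal C)v_i}\le\sqrt{2\Lambda\,q(\mathcal C)w(\mathcal C)}.$$

No cell contains $j$, so the cells have total mass at most $1-w(j)+\gamma$ under both $q$ and $w$. Summing over cells and settled arms gives

$$\langle w,\omega\rangle\le3\alpha\sqrt\Lambda\,(1-w(j)+\gamma).$$

Since $\sum_jw(j)(1-w(j))\le2x$, we get $\mathbb E_t\langle w,\omega\rangle\le9\alpha\sqrt\Lambda\,x$. By (2), (3) and (4), the left side of part 3 is at most

$$\tfrac12+18\alpha\sqrt\Lambda\,x+(24\Lambda m+12)/\beta.$$

Substituting $\alpha\le C_1\sqrt\Lambda\,\varepsilon$ completes the proof. ∎

We also need the usual inequality for exponential weights. Let $H$ be Shannon entropy, and put

$$\Phi_\beta(G)=\beta\log\sum_ie^{G(i)/\beta}=\max_w\{\langle w,G\rangle+\beta H(w)\}.$$

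The first expression and Lemma 4(1) bound $\Phi_{\beta_t}(G_t)-\Phi_{\beta_t}(G_{t-1})$ by $\langle w_t,\tilde g_t\rangle+\langle w_t,\tilde g_t^2\rangle/\beta_t$. The second expression bounds $\Phi_{\beta_{t+1}}(G_t)-\Phi_{\beta_t}(G_t)$ by $(\beta_{t+1}-\beta_t)H(w_{t+1})$. Telescoping gives

$$\max_iG_T(i)\le\beta_1\log K+\sum_{t\le T}\Big[\langle w_t,\tilde g_t\rangle+\frac{\langle w_t,\tilde g_t^2\rangle}{\beta_t}+(\beta_{t+1}-\beta_t)H(w_{t+1})\Big].\tag{5}$$

The complement of $\mathcal G$ contributes at most 1 to any expected regret.

### B.3 Proof of the Instance-Dependent Bound

Write $s_t=\beta_{t+1}-\beta_t$ and $Q=\sum_{t\le T}x_t$.

**Step 1: the entropy term.** We claim that $H(w_{t+1})\le45\Lambda x_t$. This is immediate if $x_t>1/2$. Otherwise, let $k$ maximize $w_t$ and put $y_i=w_t(i)/w_t(k)\le1$. Then $\sum_{i\ne k}y_i\le2x_t$. Since $\beta_t/\beta_{t+1}\ge1-1/\Lambda$, Lemma 4(1) gives

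$$\frac{w_{t+1}(i)}{w_{t+1}(k)}\le e^2y_i^{1-1/\Lambda}\le2e^2\max\Big\{y_i,\frac1{KT}\Big\}.$$

Summing yields $1-w_{t+1}(k)\le45x_t$. A distribution with mass at most $y\le1$ outside one point has entropy at most $y\log(eK/y)$. Taking $y=\min\{1,45x_t\}\ge1/T$ proves the claim.

We have $s_tx_t\le\kappa_t$ and $\gamma_t\le\kappa_t$. Combining (2), (5) and Lemma 4 gives, for every $i$,

$$\mathrm{Reg}_i(T)\le C\Lambda^2+C\Lambda\,\mathbb E\sum_t\kappa_t.$$

**Step 2: the sum of $\kappa_t$.** Fix a scale $\varepsilon$ in the grid and let $M=12\Lambda m(\varepsilon)+1$. Rounds with $\kappa_t\le2\varepsilon x_t$ contribute at most $2\varepsilon Q$. In all other rounds, $\kappa_t\le2M/\beta_t$, and there are two cases.

- If $s_t=1$, then $\kappa_t\le2Ms_t/\beta_t$.
- If $s_t<1$, then $\kappa_t=s_tx_t$, so $\kappa_t\le\sqrt{2Mx_ts_t/\beta_t}$.

Also, $\sum_ts_t/\beta_t\le2\log(\beta_{T+1}/\beta_1)\le2\Lambda$. By Cauchy–Schwarz,

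$$\sum_t\kappa_t\le2\varepsilon Q+4M\Lambda+2\sqrt{M\Lambda Q}.$$

Any $\varepsilon\in(0,1)$ can be rounded up to a grid point that is at most $2\max\{\varepsilon,1/T\}$. Monotonicity of $d$ and Jensen's inequality therefore give, with $\bar d=1+d(\varepsilon)$,

$$\mathrm{Reg}_i(T)\le C\Big(\Lambda\varepsilon\,\mathbb EQ+\Lambda^2\sqrt{\bar d\,\mathbb EQ}+\Lambda^3\bar d\Big).\tag{6}$$

**Step 3: the two guarantees.** On a Condorcet instance, the draws of $B_t$ alone give

$$\mathrm{Reg}(T)\ge\frac\Delta2\,\mathbb E\sum_t(1-w_t(i^*))\ge\frac\Delta2(\mathbb EQ-1).$$

Substitute $\mathbb EQ\le1+2\mathrm{Reg}(T)/\Delta$ into (6), with $\varepsilon=c\Delta/\Lambda$ and $c$ small. Solving the resulting quadratic inequality gives $\mathrm{Reg}(T)\le C\Lambda^4\bar d/\Delta$.

On a general instance, use $Q\le T$ and $\varepsilon=2\Psi(T)/T$, as in Corollary 1. Either $\Lambda^3\bar d\le\Lambda^2\sqrt{\bar dT}$, or $\Lambda^2\sqrt{\bar dT}$ already exceeds the trivial bound $T$. In both cases the regret is at most $C\Lambda^2(\Psi(T)+\sqrt T)$. ∎

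### B.4 Proof of the Instance-Independent Bound

If $m(\varepsilon)=0$, Lemma 3 gives $r_t(i)\le(1+\xi)\varepsilon$ for all $t$ and $i$. Lemma 2 finishes this case.

Otherwise $d(\varepsilon)\ge1$, and $m=m(\varepsilon_t)$ satisfies $m+1\le2d(\varepsilon)$. If $12\Lambda(m+1)>\sqrt{(m+1)T}$, the claimed bound exceeds $T$. We may therefore assume $\beta_t=\beta=\sqrt{(m+1)T}$.

Condition on offline data in $\mathcal G$. Iterating Lemma 4(2) and applying Jensen's inequality gives

$$\mathbb E\max_i\sum_t(g_t(i)-\tilde g_t(i))\le\beta\log\big(K(1+12/\beta^2)^T\big)\le\beta\log K+12T/\beta.$$

Combine this with (2), (5) and Lemma 4(3) to obtain

$$\mathrm{Reg}^{\max}(T)\le1+2\beta\log K+C\Lambda T\big(\varepsilon_t+(m+1)/\beta\big).$$

Since $\varepsilon_tT\le\varepsilon T+1$, this is at most $C\Lambda(\varepsilon T+\sqrt{d(\varepsilon)T})$. ∎

## C Proof of Theorem 2

### C.1 Disjoint Perturbations

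Definition 1 separates challengers only two at a time. The next lemma turns pairwise separation into many perturbations with disjoint supports.

**Lemma 5.** *Let $U\subseteq[K]$ have at least two points, with pairwise $\rho$-distances greater than $\varepsilon$. Let $0<\delta\le\varepsilon/(12L^2)$. There are $\ell\ge\max\{2,|U|/2\}$ points $s\in U$ and functions $f_s:\{0\}\cup[K]\to[0,\delta]$ with pairwise disjoint supports such that*

$$f_s(s)=\delta,\qquad\sum_s\mathcal E(f_s)\le2(\ell-1).$$

*Proof.* Put $\lambda=\varepsilon/(4L^2+2)$, so that $\lambda\ge2\delta$. We split $U$ recursively.

Let $A$ be a current set with at least two points. By separation and shift invariance, there is a function $F_A$ with $\mathcal E(F_A)\le1$ that is at most $0$ at one point of $A$ and at least $\varepsilon$ at another. Replacing $F_A$ by $\varepsilon-F_A$ if needed, assume that at most half of $A$ has $F_A<\varepsilon/2$.

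For $0\le k\le2L^2$, let $a_k=\#\{i\in A:F_A(i)\le k\lambda\}$. Then $1\le a_k\le|A|/2$. Since $(1+1/(2L))^{2L^2}\ge K$, some $k<2L^2$ satisfies $a_{k+1}\le(1+1/(2L))a_k$. Give $A$ the two nonempty children

$$A^-=\{i\in A:F_A(i)\le k\lambda\},\qquad A^+=\{i\in A:F_A(i)>(k+1)\lambda\}.$$

Discard the other points of $A$. There are at most $|A^-|/(2L)$ of them.

Continue until all sets are singletons. Since $|A^-|\le|A|/2$, each point belongs to at most $L$ sets of the form $A^-$. At most $|U|/2$ points are therefore discarded. The resulting tree has $\ell\ge\max\{2,|U|/2\}$ leaves and $\ell-1$ internal nodes.

At each split, put $z=(k+\frac12)\lambda$. Attach the function $\min\{\delta,(z-F_A)_+\}$ to $A^-$ and the function $\min\{\delta,(F_A-z)_+\}$ to $A^+$. These functions have disjoint supports, and each equals $\delta$ on its child. For a leaf $\{s\}$, let $f_s$ be the minimum of the functions attached along its path from the root. Then $f_s(s)=\delta$, and the supports are pairwise disjoint.

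Finally, $|\nabla_ef_s|\le\max_A|\nabla_eF_A|$ on each edge $e$, and at most two leaves have $\nabla_ef_s\ne0$. Hence $\sum_s\mathcal E(f_s)\le2\sum_A\mathcal E(F_A)\le2(\ell-1)$. ∎

### C.2 Hard Instances

Let $S$ be a set of $d=d(\varepsilon)$ challengers of $j$, and let $0<\Delta\le\varepsilon/(108L^2)$. Define $\delta$ by $\sigma(\delta/2)=1/2+\Delta$. Then $8\Delta\le\delta\le9\Delta\le\varepsilon/(12L^2)$.

All ratings below are Gaussian with variance 1. The *base instance* has $\mu^0_j=1/2+\delta/2$ and $\mu^0_i=1/2$ for $i\ne j$. Its online matrix and its offline comparison probabilities both equal $P^0(a,b)=\sigma(\mu^0_a-\mu^0_b)$. Arm $j$ is its Condorcet winner, and every gap is $\Delta$.

**Lemma 6.** *There are $n\ge d/8$ stationary instances, indexed by arms $s\ne j$, with the following properties.*

1. *$P^s(s,j)=1/2+\Delta$, and $P^s(s,a)\ge1/2$ for all $a$.*
2. *The average KL divergence from the base offline data to their offline data is at most 18.*
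3. *For every pair $(a,b)$, $\sum_s\mathrm{kl}(P^0(a,b),P^s(a,b))\le108\Delta^2$, where $\mathrm{kl}$ is the Bernoulli divergence.*

*Proof.* Let $\mathrm{sh}_b(y)=\operatorname{sign}(y)(|y|-b)_+$. After choosing $P^s$, we always define the offline probabilities entrywise by

$$p^{{\rm off},s}=P^0+\mathrm{sh}_W(P^s-P^0).$$

This satisfies the second constraint in (1). All probabilities will lie in $[1/4,3/4]$, where $\mathrm{kl}(p,p')\le6(p-p')^2$.

The online entry $(s,j)$ will move by $2\Delta<\varepsilon<u_{sj}$. Its offline comparisons therefore contribute at most $6N_{sj}(2\Delta-W_{sj})_+^2\le6$ to the divergence.

**Case 1: at least half of $S$ has $V_{sj}>\varepsilon$.** For each such $s$, keep $\mu^0$ and change only the pair $\{s,j\}$, setting $P^s(s,j)=1/2+\Delta$. The first constraint in (1) holds because $2\Delta<V_{sj}$. Different instances change different pairs, and all three properties follow.

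**Case 2: more than half of $S$ has $V_{sj}\le\varepsilon$.** Apply Lemma 5 to these arms together with $j$. At most one of the functions is nonzero at $j$, and we remove it. This leaves $n\ge\ell-1\ge d/8$ functions, whose average energy is at most 2.

For each of them, set

$$\mu^s_a=\mu^0_a+f_s(a)-f_s(0)\in[0,1],\qquad Z^s(a,b)=\sigma(\mu^s_a-\mu^s_b)-P^0(a,b).$$

Then $|Z^s(a,b)|\le|f_s(a)-f_s(b)|/4$. Define $P^s=P^0+\mathrm{sh}_V(Z^s)$, except on the pair $\{s,j\}$, where $P^s=P^0+Z^s$. This satisfies the first constraint in (1).

Since $f_s(s)=\delta$ and $f_s(j)=0$, we have $P^s(s,j)=\sigma(\delta/2)$. Since $f_s$ is largest at $s$, row $s$ of $Z^s$ is nonnegative. This proves property 1.

Away from $\{s,j\}$, the offline probabilities move by $\mathrm{sh}_{V+W}(Z^s)$. The ratings contribute $\frac12\sum_aN_a(f_s(a)-f_s(0))^2$ to the divergence. The total offline divergence is therefore at most $6\mathcal E(f_s)+6$, which proves property 2.

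A pair changes only if it meets the support of $f_s$. It therefore changes in at most two instances, each time by at most $\delta/4\le3\Delta$. This proves property 3. ∎

Arm $s$ may tie with other arms in $P^s$. To remove ties, increase $\mu^s_s$ by a small $\zeta>0$, and add the resulting change of the BT matrix to both $P^s$ and $p^{{\rm off},s}$. This preserves (1) and makes $s$ a strict Condorcet winner. There are finitely many observations, so the regret of any policy converges as $\zeta\to0$. Any regret bound valid on all Condorcet instances thus also holds for $\mathrm{Reg}_s$ on the instances of Lemma 6.

### C.3 Change of Measure

Fix a policy with regret at most $\bar R$ on all Condorcet instances. Let $\tau$ count the rounds with $(A_t,B_t)\ne(j,j)$. Its regret on the base instance satisfies

$$\mathrm{Reg}(T)\ge\Delta\,\mathbb E_0\tau/2.\tag{7}$$

Let $\mathrm{KL}_s$ be the divergence from the law of the full history under the base instance to its law under instance $s$. The duel $(j,j)$ carries no information. The chain rule and Lemma 6 give

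$$\frac1n\sum_s\mathrm{KL}_s\le18+\frac{108\Delta^2\,\mathbb E_0\tau}{n}.\tag{8}$$

In instance $s$, each duel $(j,j)$ costs $\Delta$, and all other duels have nonnegative cost. By Lemma 7,

$$2\bar R\ge\frac{\Delta T}4\big(\Pr\nolimits_0(\tau\ge T/2)+\Pr\nolimits_s(\tau<T/2)\big)\ge\frac{\Delta T}8e^{-\mathrm{KL}_s}.\tag{9}$$

**Instance-dependent bound.** Inequality (9) gives $\mathrm{KL}_s\ge\log(\Delta T/\bar R)-3$ for every $s$. Substituting into (8) and then (7) yields

$$\mathrm{Reg}(T)\ge\frac n{216\Delta}\Big(\log\frac{\Delta T}{\bar R}-21\Big)_+.$$

Since $n\ge d/8$, this proves part (a).

**Instance-independent bound.** Take $\Delta=\min\{\varepsilon/(108L^2),\sqrt{d/T}\}$. If $\bar R\ge e^{-22}\Delta T$, we are done. Otherwise, part (a) gives $\bar R\ge cd/\Delta\ge c\Delta T$. This proves part (b). ∎

## D Proof of Corollary 2

(a) Here $u_{ij}=\infty$ and $\rho(i,k)^2=1/N_i+1/N_k$. For any $j$, the arms with $V_{ij}>\varepsilon$ are challengers of $j$. Also, any set of at most $K-1$ arms with $N_i<\varepsilon^{-2}$ is a set of challengers of any arm outside it. Thus $d(\varepsilon)$ is at least the second term of $D(\varepsilon)$ and at least half the first term. This gives $D(\varepsilon)\le3d(\varepsilon)$.

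Conversely, in a set with pairwise distances greater than $\varepsilon$, at most one arm has $N_i\ge2/\varepsilon^2$. Applying this to the set in Definition 1(2) gives $d(\varepsilon)\le D(\varepsilon/\sqrt2)$. For the even design, $D(\varepsilon)\asymp K$ when $\varepsilon<\max\{V,\sqrt{K/n}\}$, and $D(\varepsilon)=0$ otherwise.

(b) Condition 2 of Definition 1 is vacuous, so $d(\varepsilon)$ is the stated maximum degree. Some arm takes part in at most $2n/K$ comparisons. At least half of its pairs have $N_{ij}\le4n/(K(K-1))$. Hence $d(\varepsilon)\ge(K-1)/2$ whenever $\varepsilon<\sqrt{K(K-1)/(4n)}$, which gives the lower bound. For the even unbiased design, $d(\varepsilon)=0$ whenever $\varepsilon\ge\sqrt{K(K-1)/(2n)}$, which gives the matching upper bound. ∎

## E Useful Lemmas

Both results appear in Lattimore and Szepesvári (2020), as Theorems 14.2 and 21.1.

**Lemma 7** (Bretagnolle–Huber). *For probability measures $\mathbb P,\mathbb Q$ and an event $E$,*

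$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb Q)).$$

**Lemma 8** (Kiefer–Wolfowitz). *For any finite family $(\phi_i)$ of nonzero vectors in $\mathbb R^\Lambda$, there is a distribution $\pi$, called a G-optimal design, such that the range of $\Sigma_\pi=\sum_i\pi(i)\phi_i\phi_i^\top$ is the span of the family and $\max_i\phi_i^\top\Sigma_\pi^+\phi_i\le\Lambda$.*
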